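# The Tail of Task System Times under p-Norm Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that repeatedly minimizes the $p$-norm of the accumulated waits of its tasks is meant to keep long waits rare. We ask how rare they are. We consider one vehicle in a compact convex region, with Poisson arrivals, light-tailed non-constant service times, and any fixed load below one. We show that the best exponential decay rate of the system-time tail equals the rate $\theta^*$ of a first-come-first-served queue without travel. The $c^p$-BATCH policy of Botros et al., with optimal tours and a fixed fragment $\eta\in(0,1)$, has a positive decay rate for every $p\in(1,\infty)$, but it never attains $\theta^*$. For speeds $v$ bounded away from zero, its relative loss is of order $\min\{1,1/\sqrt{vp(p-1)}\}$, with matching upper and lower bounds. The standard batch policies, which ignore waiting times, lose a fixed fraction of $\theta^*$ at every speed. Adding a simple guard to any of these policies gives exactly $\theta^*$.

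**Index Terms:** Dynamic vehicle routing; scheduling; large deviations.

## I. Introduction

In the Dynamic Vehicle Routing Problem (DVRP), a robot services tasks that appear at random times and places. Policies are usually compared by their mean system time. In monitoring, emergency response and on-site service, however, the few tasks that wait longest often matter most.

Botros et al. [1] designed the $c^p$-BATCH policy for this reason. It plans a tour minimizing the $p$-norm of the system times, counting the time each task has already waited. It executes the first part of this tour and then re-plans. Their analysis concerns stability, and their experiments at moderate load show fewer long waits than under policies based on shortest tours.

This raises a question about the tail. At a fixed load, how fast does the probability of a long system time decay, and could another policy make it decay faster?

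There is a good reason to expect that $c^p$-BATCH is optimal. Without travel it is first-come-first-served (FCFS) for every $p>1$, and FCFS has the best decay rate. Long waits occur when many tasks are outstanding, and then the travel per task is negligible.

This expectation turns out to be false. A detour delays every later task in the tour. When the backlog is large, the optimal tour therefore postpones an isolated task by a fixed fraction of its wait, until other tasks have arrived near it. Such isolation is exponentially unlikely, but it is a more likely way to lengthen a wait than a further growth of the backlog.

**Related Work:** The stochastic DVRP was introduced in [2], and batch policies based on shortest tours are analyzed in [2]–[4]. These works, and recent extensions such as [5], concern mean system times. Quadratic waiting costs were used in [6]. The authors of [7] study how many vehicles are needed to service a given fraction of tasks before they expire. Static latency objectives on random points are treated in [8]. We know of no earlier result on optimal decay rates for the DVRP.

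For queues without travel, FCFS has the optimal decay rate under light tails [9], [10], and even the optimal tail constant is known [11]. Allowing some jobs to be overtaken by a fixed fraction of later arrivals can lower the rate [12]. In our setting the overtaken task is singled out by a rare spatial event, whose probability must be weighed against the delay it causes.

The closest analogue of our main theorem is [13]. There, wireless schedulers based on a power of the queue lengths approach the optimal overflow exponent as the power grows. The exponential change of measure that we use is classical [14].

**Contributions:** All results concern one vehicle under the assumptions of Sections II and IV. First, we determine the loss in decay rate of $c^p$-BATCH up to constant factors, jointly in $p$ and $v$ (Theorem 3). The loss is positive for every finite $p>1$, of order $1/p$ for large $p$, and of order $v^{-1/2}$ for large $v$. Second, we show that the batch baselines of [1] have a loss that does not vanish as $v$ grows (Theorem 4). Finally, we give a guard that makes each of these policies attain the optimal rate (Theorem 5).

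## II. Problem Formulation

Let $\mathcal E\subset\mathbb R^d$ be compact and convex with nonempty interior. One vehicle moves at speed $v$, and we write $D=\operatorname{diam}(\mathcal E)/v$. Tasks $\tau_1,\tau_2,\dots$ arrive at the times $a_1<a_2<\cdots$ of a Poisson process. Their locations are i.i.d. with a density $\varphi>0$ on $\mathcal E$.

Service times are i.i.d. and nonnegative. Arrival times, locations and service times are independent. We choose the unit of time so that the mean service time is $1$. The arrival rate then equals the load factor $\rho\in(0,1)$.

Service is not interrupted, and its duration is unknown in advance. We may therefore number service times in the order in which they are used: $s_k$ is the duration of the $k$th service performed, and $S_k=s_1+\dots+s_k$. The system starts empty, with the vehicle at a waiting pose in $\mathcal E$.

The system time $T_j$ is the time from the arrival of $\tau_j$ to its completion. Set

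$$G(t)=\sup_j\mathbb P(T_j>t),\qquad \underline\theta=\liminf_{t\to\infty}\frac{-\log G(t)}{t},\qquad \overline\theta=\limsup_{t\to\infty}\frac{-\log G(t)}{t}.$$

**Problem 1 (Decay rate).** For a fixed load $\rho<1$, find the largest decay rate that a policy can attain, and determine how far $c^p$-BATCH falls below it.

## III. Approach

### A. The Tour Cost

Consider a tour that starts at the vehicle and visits $n$ outstanding tasks. For the task in position $k$, let $t_k$ be its *latent wait*, the time since it arrived. Let $L_k$ be the travel time along the tour up to this task. Its planned system time and the cost of [1] are

$$w_k=t_k+k+L_k,\qquad c^p=\Big(\sum_{k=1}^n w_k^p\Big)^{1/p}.$$

We write $f(w)=w^p$, and call a tour *optimal* if it minimizes $\sum_k f(w_k)$. Ties may be broken by any rule that does not use the future.

### B. Policies and the Guard

The policies below work in *iterations*. An iteration selects a nonempty sequence of outstanding tasks and services them, travelling in straight lines. The next iteration starts immediately if a task is outstanding. Otherwise the vehicle heads for the waiting pose, and the next arrival starts an iteration at once.

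For any iteration, $\sigma$ denotes its start time, $l$ the number of tasks completed by then, and $n$ the number outstanding. Thus $a_{l+n}\le\sigma<a_{l+n+1}$.

**$c^p$-BATCH policy [1]:** Fix $p\in(1,\infty)$ and $\eta\in(0,1)$. Each iteration computes an optimal tour and services its first $\lceil\eta n\rceil$ tasks.

**Age-blind policies:** Each iteration chooses its sequence of locations using only the route so far, the set of outstanding locations, and independent randomness. The policy has *parameters* $(r,\eta)$, with $\eta\in(0,1]$, if any $r$ consecutive iterations service at least $\eta n$ tasks, where $n$ refers to the first of them. This class contains the batch baselines of [1]:

- BATCH, with parameters $(1,1)$;
- $\eta$-BATCH, with parameters $(1,\eta)$;
- DC-BATCH with $r$ sectors, with parameters $(r,1)$.

It also contains the $c^1$ policy when ties are broken without using latent waits.

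**Guarded policies:** Fix a threshold $h\ge0$ and any base policy that works in iterations.

> **Algorithm 1: One iteration of a guarded policy**
>
> 1. If every latent wait is at most $h$, perform an iteration of the base policy.
> 2. Otherwise, service the $\lceil\sqrt n\rceil$ oldest tasks along a shortest path.

Line 2 is a variant of the fixed-size FCFS batches of [2] in which the batch size grows with the backlog.

**Observation 1 (Steady state).** Suppose that a policy works in iterations and starts afresh whenever it is idle at the waiting pose. Suppose also that the expected number of tasks present at time $a_j$ is bounded in $j$, which holds whenever $\underline\theta>0$. Then $\liminf_j\mathbb P(T_j>t)$ is within a constant factor of $G(t)$. Hence $\underline\theta$ and $\overline\theta$ are also the steady-state decay rates.

*Proof.* The expected number present is at most $1+\sum_{k\ge1}[G(k)+\mathbb P(a_k\le k)]$, which is finite if $\underline\theta>0$.

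For a large constant $n_0$, with probability at least $3/4$, at most $n_0$ tasks are present at time $a_j$. Their remaining service is then at most $S_j-S_{(j-n_0)_+}$. The next interarrival time is independent of the past and of the service times. So with probability at least some $\pi_0>0$, independent of $j$, the task $\tau_{j+1}$ finds the system in its initial state. Thus $\mathbb P(T_{j+i}>t)\ge\pi_0\mathbb P(T_i>t)$ for all $i,j$. ∎

## IV. Tail Analysis

Let $M(\theta)=\mathbb E e^{\theta s_1}$. We make two assumptions for the rest of the paper.

**Assumption 1.** The service time is not constant, and the equation $M(\theta)=1+\theta/\rho$ has a root $\theta^*>0$ in the interior of the set where $M$ is finite.

**Assumption 2.** The speed is bounded away from zero, so that $D\le D_0$ for some fixed $D_0$.

Assumption 1 holds at every load for exponential, gamma and truncated Gaussian service times. The root $\theta^*$ is the decay rate of the M/G/1 FCFS queue. Assumption 2 only serves to make constants uniform, and $D_0$ is arbitrary.

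Our bounds are expressed through

$$\zeta=\sqrt{\frac{D}{p(p-1)}},\qquad \zeta_1=\min\{1,\zeta\}.$$

Constants named $c$ or $C$ may depend on $\mathcal E,\varphi,\rho,\eta,D_0$ and the service law, but not on $p$ or $v$. In the proofs, limits are taken with $p$ and $v$ fixed. Terms $o(\cdot)$ and $O(\cdot)$ may depend on $p$ and $v$, but not on the task or outcome considered.

The order of the loss can be guessed as follows. Suppose that the backlog and the waits are of order $H$. A detour costs about $DH^p$, because it delays the later tasks. Postponing one task by $\delta H$ positions costs about $p(p-1)\delta^2H^p$. These balance at $\delta=\zeta$. To turn this into a proof, we first show that almost all tasks are serviced nearly in arrival order.

### A. Supporting Results

Let $t_{(1)}\ge\dots\ge t_{(n)}$ be the latent waits in decreasing order. A shortest path through any $b$ points of $\mathcal E$ takes time $o(b)$, uniformly in the points. To see this, cover $\mathcal E$ by finitely many sets of small diameter and visit them in turn.

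**Lemma 1 (Optimal tours are short and nearly sorted).** There is a positive function $\psi(H)\to0$ such that every optimal tour with $n\le H$ and all $t_k\le H$ satisfies

$$L_n\le\psi(H)H,\qquad \sum_k|t_k-t_{(k)}|\le\psi(H)H^2 .$$

*Proof.* Sort the tasks by age, cut the list into blocks of $\lceil\sqrt H\rceil$, and visit each block along a shortest path. This tour has travel time $o(H)$ and moves each task by $o(H)$ positions from its sorted position. Its cost is at most $\sum_k f(t_{(k)}+k)+o(H^{p+1})$.

Put $\phi_k(y)=f(y+k+1)-f(y+k)$, so that $f(y+i)=f(y+n)-\sum_{k=i}^{n-1}\phi_k(y)$. Since $f(w_k)\ge f(t_k+k)+f(L_k)$, an optimal tour satisfies

$$\sum_k f(L_k)+\sum_{k=1}^{n-1}\sum_{i\le k}\big[\phi_k(t_{(i)})-\phi_k(t_i)\big]\le o(H^{p+1}).\tag{1}$$

The function $\phi_k$ is increasing, and the $i$th largest of $t_1,\dots,t_k$ is at most $t_{(i)}$. Hence each inner sum is nonnegative.

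Fix $\epsilon>0$. If $L_n\ge2\epsilon H$, then $L_k\ge\epsilon H$ for at least $\epsilon H/D$ values of $k$. This contradicts (1) for large $H$. (This step follows [1, Lemma 1].)

Next let $J_k=\sum_{i\le k}(t_{(i)}-t_i)$. For $\epsilon H\le k\le H$ we have $\phi_k'\ge\mu H^{p-2}$ on $[0,H]$, where $\mu=\mu(\epsilon,p)>0$. The $k$th inner sum is then at least $\mu H^{p-2}J_k$.

We have $J_0=J_n=0$ and $|J_k-J_{k-1}|\le H$. So if some $J_k$ is at least $2\epsilon H^2$, then at least $\epsilon H$ indices $k\ge\epsilon H$ have $J_k\ge\epsilon H^2$. This again contradicts (1). Thus $\max_kJ_k=o(H^2)$, and summation by parts gives

$$\sum_k(t_k-t_{(k)})^2=2\sum_{k<n}(t_{(k)}-t_{(k+1)})J_k=o(H^3).$$

The Cauchy–Schwarz inequality completes the proof. ∎

Set $g=g(H)=\lceil\sqrt{\psi(H)}\,H\rceil+1$, so that $g=o(H)$. An *$H$-run* is a sequence of consecutive iterations of $c^p$-BATCH such that:

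- at most $H$ distinct tasks appear in their tours;
- all latent waits are at most $H$;
- the first iteration has $n<g$.

**Lemma 2 (Disorder does not accumulate).** Every iteration of an $H$-run satisfies

$$\sum_{k=1}^n|t_k-(\sigma-a_{l+k})|=o(H^2),\qquad \sum_{k=1}^n|w_k-(\sigma+k-a_{l+k})|=o(H^2).\tag{2}$$

Moreover, for some $i$ with $(l-H)_+\le i\le l$,

$$\sigma\le a_{i+g}+S_l-S_i+o(H).\tag{3}$$

*Proof.* Take the last iteration with $n<g$, up to and including the given one. Let $i$ tasks be complete at its start, which is earlier than $a_{i+g}$. From there to the given iteration the vehicle is never idle, and there are at most $1+H/(\eta g)=O(\psi^{-1/2})$ iterations. By Lemma 1 their total travel time is $o(H)$. This proves (3).

The $k$th oldest outstanding task has index at most $l+k$, so $t_{(k)}\ge\sigma-a_{l+k}\ge0$. Define

$$\Phi=\sum_{k=1}^n\big[t_{(k)}-(\sigma-a_{l+k})\big].$$

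Equivalently, $\Phi$ is the sum of the arrival times of the completed tasks, minus $a_1+\dots+a_l$. Servicing the first $r$ tasks of the tour therefore changes $\Phi$ by

$$\sum_{k\le r}(\sigma-t_k-a_{l+k})\le\sum_{k\le r}(t_{(k)}-t_k)\le\psi H^2 .$$

When $n<g$ we have $\Phi\le gH$. Hence $\Phi=o(H^2)$ at the given iteration. Its terms are nonnegative, so (2) follows from Lemma 1. ∎

Lemma 2 says nothing about any single task. For that we use two exchanges.

**Lemma 3 (Moving one task).** Put $\omega_i=f'(w_i+1+2D)$. In an optimal tour, for all $k<m\le n$,

$$(m-k)f'(t_m+k)\le\sum_{i=k}^{m-1}\omega_i+2D\sum_{i=k}^n\omega_i,\tag{4}$$

$$\sum_{i>k}f'(t_i)\le(1+D)\,n\,f'\big(t_k+(1+D)n\big).\tag{5}$$

*Proof.* Move the task in position $m$ to position $k$. By the triangle inequality, the travel before it does not increase, so its planned time falls by at least $m-k$. The tasks it passes are delayed by at most $1+2D$, and later tasks by at most $2D$. Optimality and convexity give (4).

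For (5), move the task in position $k$ to the end. Each later task gains at least one unit of time. The moved task has planned time at most $t_k+(1+D)n$. ∎

We also need the classical way to produce a large backlog [14]. By Assumption 1, $\mathbb E e^{\theta^*(s_1-a_1)}=1$. So we can define a probability measure by $d\mathbb P_N^*=e^{\theta^*(S_N-a_N)}d\mathbb P$. Under it, the first $N$ interarrival times and service times have means

$$\alpha_*=\frac1{\rho+\theta^*},\qquad s_*=\frac{M'(\theta^*)}{M(\theta^*)}>1,$$

and all other variables keep their laws. Strict convexity of $\theta\mapsto\log\mathbb E e^{\theta(s_1-a_1)}$ gives $V:=s_*-\alpha_*>0$. Define

$$\alpha(y)=\alpha_*\min\{y,1\}+(y-1)_+/\rho,\qquad \beta(y)=s_*\min\{y,1\}+(y-1)_+ .$$

By the law of large numbers, there are events $\mathcal G_N$ with $\mathbb P_N^*(\mathcal G_N)\to1$ on which

$$a_{\lfloor yN\rfloor}=N\alpha(y)+o(N),\qquad S_{\lfloor yN\rfloor}=N\beta(y)+o(N),$$

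uniformly for $y$ in bounded sets. These events depend only on arrival and service times.

**Lemma 4 (Overload).** Consider any policy. Let $\mathcal A_N\subset\mathcal G_N$ satisfy $\mathbb P_N^*(\mathcal A_N)\ge e^{-\chi N-o(N)}$. Suppose that on $\mathcal A_N$ one of the first $O(N)$ tasks has system time at least $V'N-o(N)$, where $V'>0$. Then

$$\overline\theta\le(\theta^*V+\chi)/V'.$$

In particular, every policy has $\overline\theta\le\theta^*$.

*Proof.* On $\mathcal G_N$ we have $S_N-a_N=VN+o(N)$. Changing measure and taking a union bound over tasks gives

$$O(N)\,G\big((V'-\epsilon)N\big)\ge e^{-(\theta^*V+\chi)N-o(N)}$$

for every $\epsilon>0$. This proves the first claim. The last of $\tau_1,\dots,\tau_N$ to finish has system time at least $S_N-a_N$, so we can always take $\chi=0$ and $V'=V$. ∎

### B. A Lower Bound on the Decay Rate

**Theorem 1 (Long waits are exponentially rare).** Under $c^p$-BATCH,

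$$\underline\theta\ge\theta^*e^{-C(\zeta+\zeta^2)}.$$

*Proof.* **Step 1: Reduction to a run.** Fix a large integer $K\ge3$. For integers $H\ge2$, let $\mathcal B_{j,H}$ be the following event: $T_j>H$, and by time $a_j+H$ no $\tau_i$ with $i<j$ has spent more than $H+1+(j-i)/(2K)$ in the system.

Suppose that $T_j>t$. Let $T_i'$ be the time spent in the system by $\tau_i$ up to time $a_j+t$. Choose $j'\le j$ maximizing $T'_{j'}-(j-j')/(2K)$, and choose $H$ with $H<T'_{j'}\le H+1$. Then $\mathcal B_{j',H}$ occurs and $H+1\ge t+(j-j')/(2K)$. Hence

$$G(t)\le\sum_{k\ge0}\ \sum_{H\ge t-1+k/(2K)}\ \sup_j\mathbb P(\mathcal B_{j,H}).\tag{6}$$

Fix $j$ and $H$, and put $R=KH$. Consider the following conditions, of which the last two apply only if $j>R$:

- (a) $a_{j+R}>a_j+H$;
- (b) $a_{j-R}-a_i\ge j-R-i$ for all $1\le i<j-2R$;
- (c) $a_j-a_{j-R}\ge3H+S_j-S_{j-R}$.

The mean interarrival time exceeds $1$. So for large $K$, Chernoff bounds show that these conditions fail with probability $O(e^{-\theta^*H})$. Assume that they hold and that $\mathcal B_{j,H}$ occurs. If $j\le R$, read $a_{j-R}$ as $0$.

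For $i<j-2R$ we have $H+1+(j-i)/(2K)<j-R-i$. By (b), $\tau_i$ leaves before $a_{j-R}$. Therefore the iterations starting in $[a_{j-R},a_j+H]$ involve only tasks with indices in $[j-2R,j+R]$, and all their latent waits are at most $2H+1$.

Write $g=g(4R)$. We claim that an iteration with $n<g$ starts in $[a_{j-R},a_j]$. If $j\le R$, the very first iteration does. Otherwise, suppose that there is none.

The first $j-R$ tasks are complete by time $a_{j-R}+2H+1$. From then until $a_j$, the vehicle is never idle and executes only iterations that start in $[a_{j-R},a_j]$. There are $O(H/g)$ of these, and by Lemma 1 their total travel time is $o(H)$. Thus

$$a_j-a_{j-R}\le2H+1+S_j-S_{j-R}+o(H),$$

which contradicts (c) for large $H$.

It follows that the iterations overlapping $[a_j,a_j+H]$ belong to a $4R$-run. We call them *relevant*.

**Step 2: Two random variables.** Let $\tilde s=\log M(\theta^*)/\theta^*$ and $\kappa=\tilde s-1$. Since the service time is not constant, $\kappa>0$. Define

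$$X_l=\max_{(l-4R)_+\le i\le l,\ \ g\le k\le4R}\big(a_{i+g}+S_l-S_i+k\tilde s-a_{l+k}\big)_+,$$

$$Z_l=\max_{0\le k\le4R}\big(S_{l+k}-S_l-k\tilde s\big).$$

Each expression in parentheses in $X_l$ has exponential moment $M(\theta^*)^g$ at $\theta^*$. Each one in $Z_l$ has exponential moment $1$. For fixed $l$, the variables $X_l$ and $Z_l$ are independent. Therefore

$$\mathbb P(X_l+Z_l\ge x)\le e^{-\theta^*x+o(H)}.\tag{7}$$

Let $\Gamma=e^{C_1(\zeta+\zeta^2)}$ with $C_1$ sufficiently large, and fix a small $\epsilon>0$. We will show that, for large $H$, some relevant iteration has

$$X_l+Z_l\ge(1-\zeta_1/2-3\epsilon)H/\Gamma.\tag{8}$$

We may assume that $X_l\le H$ in every relevant iteration, since otherwise (8) holds already.

**Step 3: The position of $\tau_j$.** By (3), a relevant iteration has $\sigma+k-a_{l+k}\le X_l-\kappa k+o(H)$ for $g\le k\le n$. All $w_k$ are $O(H)$, and $f'$ is homogeneous and uniformly continuous on bounded sets. So (2) gives a positive function $\psi_1(H)\to0$ with

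$$\sum_{k=1}^n\Big(\omega_k-f'\big((X_l-\kappa k)_+\big)\Big)_+\le\psi_1H^p.\tag{9}$$

Put $g_1=\sqrt{\psi_1}\,H$. Call an iteration *large* if $n\ge g_1$, and *small* otherwise. Write $y=\sigma-a_j$.

Suppose that $\tau_j$ has position $m$ in the tour. Take an integer $q$ with $\eta g_1\le q<m$, and put $b=(X_l-\kappa(m-q))_+$. Comparing the sum with an integral gives

$$\sum_{k=m-q}^n f'\big((X_l-\kappa k)_+\big)\le f'(b)\min\Big\{n,\,1+\frac b{p\kappa}\Big\}.$$

Apply (4) with $k=m-q$, use (9), and divide by $pq$:

$$(y+m-q)^{p-1}\le b^{p-1}\Big(1+\frac{2D}q\min\Big\{n,\,1+\frac b{p\kappa}\Big\}\Big)+o(H^{p-1}).\tag{10}$$

We use (10) twice. First take $q=q_0:=\lceil\zeta_1H/(4\tilde s)\rceil$, assuming $m>q_0$. Since $b\le H$, the $(p-1)$th root of the bracket is at most $\exp(8\tilde s\zeta^2/(\kappa\zeta_1)+o(1))$. Also $\zeta^2/\zeta_1\le\zeta+\zeta^2$. Hence $y+m-q_0\le\Gamma b+o(H)$.

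If $b>0$, add $\kappa(m-q_0)$ to both sides. If $b=0$, both $y$ and $m-q_0$ are $o(H)$. In either case,

$$m>q_0\quad\Longrightarrow\quad y+m\tilde s\le\Gamma X_l+q_0\tilde s+o(H).\tag{11}$$

Next, say that the iteration *skips* $\tau_j$ if $m>\lceil\eta n\rceil$. If a large iteration does so, we may take $q=m-1\ge\eta n$. The root of the bracket is now at most $\exp(2D/(\eta(p-1)))$. The quantity $D/(p-1)$ is at most $2\zeta^2$ for $p\le2$, and at most $\sqrt{2D_0}\,\zeta$ for $p\ge2$. Thus

$$\text{a large iteration skips }\tau_j\quad\Longrightarrow\quad y\le\Gamma X_l+o(H).\tag{12}$$

**Step 4: Small iterations.** We claim that the relevant small iterations that skip $\tau_j$ and have $y\ge\epsilon H$ service only $o(H)$ tasks in total.

In such an iteration $n=o(H)$, so $\omega_i=f'(t_i)+o(H^{p-1})$. Let $k$ be a position in the first half of the serviced fragment, rounded up. Then $m-k\ge\eta n/2$, and (4) and (5) give

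$$\frac{\eta n}2f'(y)\le(1+2D)(2+D)\,n\,\big[f'(t_k)+o(H^{p-1})\big].$$

So at least half of the serviced tasks have latent wait greater than $\epsilon'H$, for some $\epsilon'>0$ independent of $H$.

Cut $[a_j,a_j+H]$ into $O(1)$ intervals of length at most $\epsilon'H$. Consider the iterations of this kind that start in one interval. At least half of the tasks they service were already outstanding when the first of them started. Together they therefore service at most $2g_1=o(H)$ tasks. This proves the claim.

**Step 5: Conclusion.** In each relevant iteration, let $r$ count the services up to and including that of $\tau_j$. If the iteration does not service $\tau_j$, let $r$ count all its services. Consider the inequality

$$y+r\tilde s\le\Gamma X_l+q_0\tilde s+2\epsilon H.\tag{13}$$

The first relevant iteration satisfies (13). Indeed, it has $y\le0$, which suffices if $n<g$. If $n\ge g$, then (3) gives $y+r\tilde s\le\sigma-a_{l+n}+n\tilde s\le X_l+o(H)$.

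In each later relevant iteration, $\tau_j$ has a position $m\ge r$. If (13) fails, then $m\le q_0$ by (11), and hence $y>\Gamma X_l+2\epsilon H$. By (12), this iteration either services $\tau_j$ or is one of those counted in Step 4.

Take the last relevant iteration satisfying (13). The later ones contribute at most $q_0+o(H)$ counted services. By Lemma 1 and Step 4, the travel time in this iteration and the later ones is $o(H)$. The counted services end no earlier than $a_j+H$. So, with $y,r,l$ referring to the chosen iteration,

$$H\le y+(r+q_0)\tilde s+Z_l+o(H)\le\Gamma X_l+Z_l+\zeta_1H/2+3\epsilon H .$$

This proves (8). There are $O(H)$ possible values of $l$. Combining (6), (7) and (8), and letting $\epsilon\to0$, gives $\underline\theta\ge\theta^*(1-\zeta_1/2)/\Gamma$. Finally, $1-\zeta_1/2\ge e^{-\zeta}$. ∎

### C. An Upper Bound on the Decay Rate

**Theorem 2 (Isolated tasks are postponed).** Under $c^p$-BATCH, for some $c>0$,

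$$\overline\theta\le\theta^*(1-c\,\zeta_1).$$

*Proof.* **Step 1: The rare event.** Set

$$A_1=\frac2{\sqrt{\rho\alpha_*}},\qquad A=\frac{A_1s_*+1}{\alpha_*},\qquad c_1=\frac{(1-\eta)\rho V}{4s_*},\qquad \Delta=\frac{c_1}{2p}.$$

Let $z$ be an extreme point of $\mathcal E$. Let $U$ be the part of $\mathcal E$ in an open ball about $z$, chosen so small that

$$-(A+1)\log\Big(1-\int_U\varphi\Big)\le\theta^*/4.$$

No segment between two points of $\mathcal E\setminus U$ contains $z$. By compactness, there is $r_0>0$ such that visiting $z$ between two such points adds at least $3r_0$ to the length. Visiting a point within $r_0$ of $z$ then adds at least $r_0$.

Put $\delta=c_0\zeta_1$, where $c_0>0$ is so small that

$$(A+2)\delta\le\Delta,\qquad \frac{8c_0^2s_*}{\rho c_1V}<\frac{r_0}{\operatorname{diam}\mathcal E}.\tag{14}$$

One $c_0$ works for all $p$ and $v$, because $p\zeta_1\le\max\{2,\sqrt{2D_0}\}$. Note that $\delta\le\rho V/2$.

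Let $\mathcal I=[1-A\delta,1+\delta]$. Let $\mathcal L_N$ be the event that $\tau_N$ lies within $r_0$ of $z$ and no other $\tau_i$ with $i/N\in\mathcal I$ lies in $U$.

We also include in $\mathcal L_N$ that the remaining locations are typical. This means that, for every fixed interval $I\subset(0,\infty)\setminus\mathcal I$, every fixed ball centered in $\mathcal E$ contains $\Omega(N)$ of the tasks with $i/N\in I$. By the law of large numbers and a diagonal argument, this requirement costs only a factor $1-o(1)$. Therefore

$$\mathbb P_N^*(\mathcal G_N\cap\mathcal L_N)\ge e^{-\theta^*\delta N/4-o(N)}.$$

We will show that on $\mathcal G_N\cap\mathcal L_N$,

$$\max_{i\le N}T_i\ge(V+\delta/2)N-o(N).\tag{15}$$

Lemma 4 then gives $\overline\theta\le\theta^*(V+\delta/4)/(V+\delta/2)\le\theta^*(1-\delta/(6V))$, as required.

Suppose that (15) fails. Then there is a sequence of outcomes, with $N\to\infty$, along which $\max_{i\le N}T_i/N$ has a limit below $V+\delta/2$. We pass to further subsequences freely. The task $\tau_N$ is complete by time $O(N)$, so all iterations up to its completion form an $H$-run with $H=O(N)$.

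**Step 2: A relocation inequality.** For each $N$, take one of these iterations and a task $\tau_i$ in position $m<n$ of its tour. Suppose that

$$\frac lN\to u_0,\qquad \frac{l+m}N\to u,\qquad \frac{l+n}N\to u_1,\qquad \frac\sigma N\to\bar\sigma,\qquad \frac iN\to\xi .$$

Suppose also that the travel time saved by deleting $\tau_i$ from the tour tends to $\ell\ge0$. Put $W(y,\xi)=\bar\sigma+y-u_0-\alpha(\xi)$. We claim that for every $u'\in(u,u_1)\setminus\mathcal I$,

$$\ell\int_u^{u_1}f'(W(y,y))\,dy\le\int_u^{u'}\big[f'(W(y,\xi))-f'(W(y,y))\big]\,dy.\tag{16}$$

By (2), and since $\alpha$ is strictly increasing, all but $o(N)$ positions $k$ hold a task of index $l+k+o(N)$. Fix a small $\epsilon>0$. The positions with $|l+k-u'N|\le\epsilon N$ then hold all but $o(N)$ of the tasks whose indices are within $\epsilon N$ of $u'N$. By typicality, one of these positions, $m'$, holds a task within travel time $\epsilon$ of $\tau_i$.

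Move $\tau_i$ to just after position $m'$. This has three effects:

- The tasks in positions $m<k\le m'$ gain $1+\ell+o(1)$ units of time.
- The tasks after position $m'$ gain at least $\ell-2\epsilon-o(1)$.
- The planned time of $\tau_i$ rises from $NW(u,\xi)+o(N)$ to at most $NW(u'+\epsilon,\xi)+o(N)$.

The cost cannot decrease. By (2), sums of $N^{-p}f'(w_k)$ converge to the corresponding integrals of $f'(W(y,y))$. Letting $N\to\infty$ and then $\epsilon\to0$ gives

$$\int_u^{u'}f'(W(y,y))\,dy+\ell\int_u^{u_1}f'(W(y,y))\,dy\le f(W(u',\xi))-f(W(u,\xi)).$$

This is (16). By continuity, (16) also holds at $u'=1+\delta$ when $u<1+\delta<u_1$. Note that the integrand on its right side is negative wherever $y<\xi$.

**Step 3: The tour that services $\tau_N$.** Let $\tau_N$ be the $k_N$th task serviced, with $k_N/N\to u$. Since $T_N\ge S_{k_N}-a_N$, we have $u<1+\delta/2$.

Consider any iteration that services a task of index at least $N$ as service number $k_N$ or $k_N-1$. It has $u_1\ge1$ and $\beta(u_0)\le\bar\sigma=\alpha(u_1)$.

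If $u_1\le1+\rho V/2$, then $\beta(u_0)\le s_*-V/2$, so $u_0\le1-V/(2s_*)$. Otherwise $u_1-u_0\ge\rho V/2-\delta/2\ge\rho V/4$. In both cases $u_1-u_0\ge\rho V/(4s_*)$. Only the first $\eta$-fragment is serviced, so

$$u_1\ge u+c_1.\tag{17}$$

Now take the iteration that services $\tau_N$, and apply Step 2 to $\tau_N$, so that $\xi=1$. If $u<1-A\delta$, any $u'\in(u,1-A\delta)$ makes the right side of (16) negative, which is impossible. Hence $u\ge1-A\delta\ge1-\Delta$, and (17) gives $u_1>1+\Delta$.

Let $w_0=W(1,1)=\bar\sigma-\alpha_*+1-u_0$. We have $w_0\ge V/s_*$. If $u_0\le1-V/s_*$, this follows from $\bar\sigma\ge\alpha_*$. Otherwise it follows from $\bar\sigma\ge\beta(u_0)$, because $\beta(y)-y$ is nondecreasing and $\beta(1-V/s_*)=\alpha_*$.

For $|y-1|\le\Delta$, both $W(y,1)$ and $W(y,y)$ lie within $\Delta/\rho\le w_0/(2p)$ of $w_0$. On this range, $f'$ and $f''$ are within a factor $2$ of their values at $w_0$. The difference $W(y,1)-W(y,y)$ equals $(y-1)/\rho$ for $y\ge1$, and $-\alpha_*(1-y)$ for $y\le1$.

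Take $u'=1+\delta$ in (16), and keep only $[1+\Delta/2,1+\Delta]$ in the left integral. This gives

$$\frac{c_1}8\,\ell\,w_0^{p-1}\le p(p-1)\,w_0^{p-2}\Big(\frac{\delta^2}\rho-\frac{\alpha_*(1-u)_+^2}4\Big).$$

The right side must be nonnegative, and $p(p-1)\delta^2\le c_0^2D$. Using (14), we conclude that

$$u\ge1-A_1\delta,\qquad \ell<r_0/v.\tag{18}$$

**Step 4: The neighbors of $\tau_N$.** Consider the task serviced just before $\tau_N$ and the task following $\tau_N$ in the tour. These are its two neighbors on the planned route. This is true even if $\tau_N$ is first in the tour, since an iteration with $n>1$ starts where the previous one ended.

By (18) and the choice of $r_0$, one neighbor $\tau_i$ lies in $U$. Let $i/N\to\xi$. On $\mathcal L_N$, either $\xi\le1-A\delta$ or $\xi\ge1+\delta$.

If $\xi\le1-A\delta$, then $i\le N$ and $T_i\ge S_{k_N-1}-a_i$. By (18),

$$\liminf T_i/N\ge\beta(1-A_1\delta)-\alpha(1-A\delta)=V+\delta .$$

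This contradicts our choice of outcomes.

If $\xi\ge1+\delta$, apply Step 2 to $\tau_i$. Use the tour that services $\tau_i$ if it is the predecessor, and the tour that services $\tau_N$ if it is the successor. The limit $u$ is unchanged, and (17) gives $u_1>1+\delta$. With $u'=1+\delta$, the right side of (16) is negative. This contradiction proves (15). ∎

Theorems 1 and 2, together with $1-e^{-x}\le\min\{1,x\}$, give our main result.

**Theorem 3 (Decay rate of $c^p$-BATCH).** Fix $\rho,\eta\in(0,1)$, and let Assumptions 1 and 2 hold. There are constants $c,C>0$, independent of $p$ and $v$, such that for every $p\in(1,\infty)$ the $c^p$-BATCH policy has $\underline\theta>0$ and

$$c\min\Big\{1,\sqrt{\tfrac D{p(p-1)}}\Big\}\ \le\ 1-\frac{\overline\theta}{\theta^*}\ \le\ 1-\frac{\underline\theta}{\theta^*}\ \le\ C\min\Big\{1,\sqrt{\tfrac D{p(p-1)}}\Big\}.$$

In particular, no finite $p>1$ attains $\theta^*$, however fast the vehicle is.

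## V. Comparison with Other Policies

We now compare $c^p$-BATCH analytically with the other policies of Section III.

### A. Age-Blind Baselines

**Theorem 4 (A loss at every speed).** For every speed $v$, an age-blind policy with parameters $(r,\eta)$ has

$$\overline\theta\le\frac{\theta^*}{1+\frac\eta4\left(\frac\rho2\right)^{r+1}}.$$

*Proof.* Put $\delta=\eta\rho V/4$ and $\gamma=\rho/2$. On $\mathcal G_N$, consider the time interval $[a_N,a_{\lfloor(1+\delta)N\rfloor}]$. It ends by time $(s_*-3V/4)N+o(N)$. So for large $N$, at least $VN/(2s_*)$ tasks are outstanding throughout it. At most $\eta VN/(4s_*)+o(N)$ services fit inside it. Hence at most $r$ iterations start in it.

Consider the $r+1$ blocks of indices

$$I_k=\{i:\ \gamma^{k+1}\delta<i/N-1\le\gamma^k\delta\},\qquad k=0,\dots,r.$$

For some block, no iteration starts between its first and last arrivals. Let $I_k$ be the first such block.

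Permuting the locations of the tasks in $I_k$ does not change the set of outstanding locations at the start of any iteration. It therefore changes neither the route nor the choice of block. By exchangeability, with conditional probability at least $1/|I_k|$, the first task $\tau_j$ of the block is serviced after all the others, or never.

In that case, once $\tau_1,\dots,\tau_j$ are complete, so are all tasks up to index $\max I_k$. Thus

$$\max_{i\le j}T_i\ge S_{\max I_k}-a_j\ge(V+\gamma^r\delta/2)N-o(N).$$

Apply Lemma 4 with $\chi=0$. ∎

By Theorems 3 and 4, $c^p$-BATCH has a strictly larger decay rate than each of these baselines once $vp(p-1)$ is large enough. In this regime, the use of latent waits proposed in [1] provably improves the tail.

### B. Guarded Policies

**Theorem 5 (The optimal rate).** For every load $\rho<1$, speed $v$, threshold $h\ge0$ and base policy, the guarded policy has $\underline\theta=\overline\theta=\theta^*$.

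*Proof.* By Lemma 4, it suffices to bound $\underline\theta$ from below. Fix $\theta\in(0,\theta^*)$, and take $\epsilon>0$ so small that

$$\mu:=\frac{M(\theta)\,e^{\theta(1+D)\epsilon}}{1+\theta/\rho}<1 .$$

Choose $n_0\ge2$ such that Line 2 of Algorithm 1 spends at most $\epsilon$ travel time per task whenever $n\ge n_0$. Call an iteration *loose* if it uses Line 1 or has $n<n_0$.

Let $\nu_i$ count the arrivals in $[a_i-h,a_i+h]$. Fix $j$. Assume that $\nu_i\le\epsilon(t+j-i)$ for all $i\le j$, and that at most $t^{3/2}$ tasks arrive in $(a_j,a_j+t]$. By Poisson tail bounds, the probability that this fails decays faster than any exponential in $t$, uniformly in $j$.

Take the last loose iteration that starts no later than $a_j$, and let $i<j$ tasks be complete at its start. It starts by time $a_{\min\{j,i+n_0\}}+h$ and services at most $n_0+\nu_{i+1}$ tasks. The vehicle then stays busy until $\tau_j$ is complete.

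While $\tau_j$ is outstanding, iterations that start under Line 1 service only tasks counted by $\nu_j$. Each other loose iteration has $n<n_0$ and services the oldest task. There are at most $n_0$ of these, and they service at most $n_0^2$ tasks.

Put $k=j+\lceil2\epsilon t\rceil$. Consider the iterations from the chosen loose one up to the one that services $\tau_j$. Any of them that ends with at most $k$ tasks complete ends by time $a_j+Y$, where

$$Y=h+D(n_0+n_0^2)+\max_{0\le i<j}\Big\{a_{\min\{j,i+n_0\}}-a_j+S_k-S_i+\epsilon(k-i)+\epsilon D(2t+j-i)\Big\}.$$

Suppose that $Y\le t$. Fewer than $j+\nu_j\le j+\epsilon t$ tasks are complete before the iteration that services $\tau_j$. So this iteration starts by time $a_j+t$. If it uses Line 1, it ends with at most $j+\nu_j$ tasks complete. If it uses Line 2, then $n\le\lceil\sqrt n\rceil+t^{3/2}$, so it services $o(t)$ tasks. In both cases $T_j\le Y\le t$ for large $t$.

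Finally, summing the exponential moments of the terms in the maximum gives

$$\mathbb E e^{\theta Y}\le e^{O(\epsilon t)+O(1)}\sum_{i<j}\mu^{j-i}.$$

Markov's inequality yields $\underline\theta\ge\theta-O(\epsilon)$. Let $\epsilon\to0$ and then $\theta\uparrow\theta^*$. ∎

## VI. Conclusion

We studied the tail of the system time for one vehicle at a fixed load, with light-tailed non-constant service times. Travel does not lower the best attainable decay rate. The $c^p$-BATCH policy nevertheless loses a fraction of order $\min\{1,\sqrt{D/(p(p-1))}\}$ of that rate, and the postponement of isolated tasks already accounts for a loss of this order. A guard removes the loss while leaving the policy unchanged whenever no task has waited longer than a chosen threshold.

These results concern extreme quantiles and do not rank the policies at a fixed percentile. We have not determined the exact decay rate of $c^p$-BATCH. Other open questions are whether Theorem 3 holds for constant service times, where our proof of Theorem 1 does not apply, and whether it holds for the event-triggered re-planning of [6].
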